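\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[scale={0.76,0.8}]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\key}{key}

\title{Multi-class SVMs: The Exact Class-Size Dependence of Data-Dependent Bounds under Strongly Convex Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

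\begin{document}
\maketitle

\begin{abstract}
We determine, up to absolute constants, the worst-case Rademacher complexity of multi-class margin classes defined by a strongly convex regularizer. With $c$ classes and $n\ge\log c$ examples, it exceeds the usual bound for a scalar linear class by the factor $\sqrt{\nu\log c/\log\nu}$, where $\nu=\min\{c,\,3+\lfloor\log(1+\log n/\log c)\rfloor\}$. This gives a data-dependent generalization bound that improves on the known factors, which are polynomial in $c$ or of order at least $\log^{3/2}(nc)$. The matching lower bound shows that the doubly logarithmic dependence on $n$ cannot be removed. For the $\ell_p$-norm multi-class SVM with any fixed $p<2$, we obtain a bound with no dependence on the class size and no logarithmic factor, as asked for by Lei, Dogan, Binder and Kloft.
\end{abstract}

\section{Introduction}

A multi-class support vector machine (SVM) has one weight vector per class and ties these vectors together through a regularizer. When the number $c$ of classes is large, the value of a generalization bound depends on how fast it grows with $c$. The early data-dependent bounds were quadratic \cite{KP} or linear \cite{KMS} in $c$.

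Lei, Dogan, Binder and Kloft \cite{LDBK} obtained a sublinear dependence by a Gaussian comparison that keeps the classes coupled. Their theorem for kernel methods covers every strongly convex regularizer. For a block $\ell_{2,p}$ constraint it gives a factor $c^{1-1/p}$, which becomes logarithmic when $p$ is very close to $1$. They asked for a data-dependent bound that does not depend on $c$ at all. Later work used covering numbers to replace the powers of $c$ by $\log^{3/2}(nc)$ for block norms \cite{LDZK} and by $\log^2(nc)$ for general strongly convex regularizers \cite{WLLK}, where $n$ is the sample size.

In this paper we find the optimal factor in the general strongly convex setting of \cite{LDBK}. It is $\sqrt{\Gamma(c,n)}$, where
\begin{equation}\label{eq:Gamma}
\Gamma(c,n):=\frac{\nu\log c}{\log\nu},\qquad
\nu:=\min\Big\{c,\ 3+\Big\lfloor\log\Big(1+\frac{\log n}{\log c}\Big)\Big\rfloor\Big\}.
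\end{equation}
If $c$ is at least a fixed power of $n$, this factor has order $\sqrt{\log c}$. One might expect $\sqrt{\log c}$ to be correct for all $n$, but this is false. For fixed $c$ the optimal factor climbs slowly with $n$, and it reaches $\sqrt c$ when $n$ is doubly exponential in $c$. Block norms do not suffer from this effect, and for $1\le p<2$ our method removes both $c$ and all logarithms.

Section \ref{sec:theory} gives the setting, states the results and compares them with earlier work. Section \ref{sec:conclusion} concludes. All proofs are in the Supplementary Material.

\section{Theory}\label{sec:theory}

\subsection{Problem Setting}

Let $\X$ be an input space and $\Y=[c]:=\{1,\dots,c\}$ with $c\ge2$. The sample $S=((x_i,y_i))_{i=1}^n$ consists of independent draws from a distribution $P$ on $\X\times\Y$. A hypothesis $h=(h_1,\dots,h_c)$ predicts a label with the largest score. Its margin is $\rho_h(x,y)=h_y(x)-\max_{j\ne y}h_j(x)$ and its risk is $R(h)=P(\rho_h(x,y)\le0)$. For a class $H$ we write $\widetilde H=\{\rho_h:h\in H\}$.

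\subsection{Notation}

Let $k$ be a kernel with feature map $\phi:\X\to\cH$. A weight vector $\bw=(\bw_1,\dots,\bw_c)\in\cH^c$ defines the scores $h^{\bw}_j(x)=\ip{\bw_j}{\phi(x)}$. We put $\|\bw\|_{2,p}=(\sum_j\|\bw_j\|_2^p)^{1/p}$. For $u\in\R^c$ let $u\otimes\phi(x)=(u_1\phi(x),\dots,u_c\phi(x))$. Given a norm $\|\cdot\|$ on weight vectors with dual norm $\|\cdot\|_*$, define
\[
\kappa(x):=\max_{j\in[c]}\|e_j\otimes\phi(x)\|_* .
\]
For every $\ell_{2,p}$-norm, $\kappa(x)^2=k(x,x)$. Logarithms are natural, and $C$ denotes a positive absolute constant that may change from line to line.

\begin{definition}[Strongly convex regularizer]
A closed function $f:\cH^c\to[0,\infty]$ with $\inf f=0$ is a $\beta$-strongly convex regularizer for $\|\cdot\|$ if
\[
f(\alpha\bw+(1-\alpha)\bw')\le\alpha f(\bw)+(1-\alpha)f(\bw')-\tfrac\beta2\alpha(1-\alpha)\|\bw-\bw'\|^2
\]
for all $\bw,\bw'$ and $\alpha\in(0,1)$. The condition $\inf f=0$ is the condition $f^*(0)=0$ of \cite{LDBK}, where $f^*$ is the Fenchel conjugate.
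\end{definition}

\begin{definition}[Regular loss \cite{LDBK}]
A function $\ell:\R\to\R$ is an $L$-regular loss if it is non-increasing and $L$-Lipschitz, has a zero, and satisfies $\ell(t)\ge1_{t\le0}$.
\end{definition}

\subsection{Main Results}

For a real-valued class $F$, the empirical Rademacher complexity is $\mathfrak R_S(F)=\frac1n\E\sup_{\psi\in F}\sum_i\sigma_i\psi(x_i,y_i)$, with independent uniform signs $\sigma_i$. The Gaussian complexity $\mathfrak G_S(F)$ uses independent $N(0,1)$ variables $g_i$ instead. Our upper bounds come from the following estimate for the maximum operator, proved in Supplementary Material \ref{app:A}.

\begin{lemma}[Structural result for strongly convex constraints]\label{lem:main}
Let $f$ be a $\beta$-strongly convex regularizer for $\|\cdot\|$ and let $\Lambda>0$. For any vectors $v_{ij}$, $i\in[n]$, $j\in[c]$,
\[
\E\sup_{f(\bw)\le\Lambda}\sum_{i=1}^ng_i\max_{j\in[c]}\ip{\bw}{v_{ij}}
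\le C\sqrt{\Gamma(c,n)\,\frac\Lambda\beta\sum_{i=1}^n\max_{j\in[c]}\|v_{ij}\|_*^2}.
\]
\end{lemma}

The comparison in \cite{LDBK} spends one Gaussian variable on every pair of an example and a class. We instead reveal $\bw$ in about $\log n$ stages of increasing precision, and spend Gaussian variables only on a shortlist of classes that still compete for the maximum. The shortlist grows in batches of $\nu$ classes, and about $\log c/\log\nu$ batches are needed. A batch also pays for deviations of order $\sqrt\nu$ times the current precision. The value of $\nu$ in \eqref{eq:Gamma} makes larger deviations rare enough over all stages.

The next two statements are proved in Supplementary Material \ref{app:B}. In both, $\ell$ is an $L$-regular loss and $B_\ell$ is the supremum of $\ell(\rho_h(x,y))$ over all $(x,y)$ and all $h$ in the class considered.

\begin{theorem}[Data-dependent bound for strongly convex regularizers]\label{thm:upper}
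Let $f$ be a $\beta$-strongly convex regularizer for $\|\cdot\|$ and let $H_{f,\Lambda}=\{h^{\bw}:f(\bw)\le\Lambda\}$. With probability at least $1-\delta$, every $h\in H_{f,\Lambda}$ satisfies
\[
R(h)\le\E\,\ell(\rho_h)\le\frac1n\sum_{i=1}^n\ell(\rho_h(x_i,y_i))
+\frac{CL}n\sqrt{\Gamma(c,n)\,\frac\Lambda\beta\sum_{i=1}^n\kappa(x_i)^2}
+3B_\ell\sqrt{\frac{\log\frac2\delta}{2n}}.
\]
\end{theorem}

For block norms, the stages can be adapted to the Euclidean structure, which removes the dependence on their number.

\begin{theorem}[Class-size independent bound for the $\ell_p$-norm multi-class SVM]\label{thm:lp}
Let $1\le p\le2$ and $H_{p,\Lambda}=\{h^{\bw}:\|\bw\|_{2,p}\le\Lambda\}$. With probability at least $1-\delta$, every $h\in H_{p,\Lambda}$ satisfies
\[
R(h)\le\E\,\ell(\rho_h)\le\frac1n\sum_{i=1}^n\ell(\rho_h(x_i,y_i))
+\frac{CL\Lambda}n\sqrt{\min\Big\{\frac1{2-p},\log c\Big\}\sum_{i=1}^nk(x_i,x_i)}
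+3B_\ell\sqrt{\frac{\log\frac2\delta}{2n}}.
\]
\end{theorem}

For general regularizers no such simplification is possible. The following result is proved in Supplementary Material \ref{app:C}.

\begin{theorem}[Matching lower bound]\label{thm:lower}
For all $c\ge2$ and $n\ge\log c$ there are a finite set $\X$, a kernel, a norm with $\kappa\equiv1$, a $1$-strongly convex regularizer $f$, a number $\Lambda\ge1$ and a distribution $P$ such that
\[
\E_S\,\mathfrak R_S(\widetilde H_{f,\Lambda})\ge\frac1C\sqrt{\frac{\Lambda\,\Gamma(c,n)}n}.
\]
Moreover, for the hinge loss $\ell(t)=(1-t)_+$,
\[
\E_S\sup_{h\in H_{f,\Lambda}}\Big|\E\,\ell(\rho_h)-\frac1n\sum_{i=1}^n\ell(\rho_h(x_i,y_i))\Big|
\ge\frac1C\sqrt{\frac{\Lambda\,\Gamma(c,n)}n}-\frac1{\sqrt n}.
\]
\end{theorem}

\begin{remark}
We always have $\log c\le\Gamma(c,n)\le\min\{c,\,C\log(nc)\}$. For large $n$ we also have $\Gamma(c,n)\le C\log c\cdot\log\log n/\log\log\log n$. If $n\ge c^{e^c}$, then $\Gamma(c,n)=c$. So the best factor that is valid for all regularizers and does not involve $n$ is $\sqrt c$.
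\end{remark}

\begin{remark}
Theorem \ref{thm:lower} is a worst-case statement over regularizers, and particular regularizers can do better, as Theorem \ref{thm:lp} shows. It concerns the Rademacher complexity and the surrogate risk. We do not claim the same lower bound for the $0$-$1$ risk $R(h)$.
\end{remark}

\subsection{Comparison with the State of the Art}

\textbf{Related work on data-independent bounds.}
Guermeur \cite{Gue} obtains a square-root dependence on $c$ from scale-sensitive dimensions. Guarantees without $c$ are known for particular learning rules, such as Euclidean regularized risk minimization \cite{Zha} and a compression scheme \cite{DS}. These do not hold uniformly over the hypothesis class. Faster rates in $n$ are available for self-bounding losses with small empirical error \cite{RK} and for the excess regularized risk \cite{WLLK}. They address different questions from ours.

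\textbf{Related work on data-dependent bounds.}
Theorem 7 of \cite{LDBK} has the same assumptions and form as Theorem \ref{thm:upper}, with $\E\|g\otimes\phi(x_i)\|_*^2$, $g\sim N(0,I_c)$, in place of $\Gamma(c,n)\kappa(x_i)^2$. That quantity is $c\,\kappa(x_i)^2$ for the Euclidean norm and can be of order $c^2\kappa(x_i)^2$ in general. For some norms, such as $\ell_{2,1}$, it is already logarithmic in $c$, and one may use the smaller of the two bounds. Rademacher versions of the comparison in \cite{LDBK} appear in \cite{Mau,CKMY}.

The closest results are those of Lei, Dogan, Zhou and Kloft \cite{LDZK} and of Wu, Ledent, Lei and Kloft \cite[Theorem 1]{WLLK}. They apply to all losses that are Lipschitz in the supremum norm, whereas we treat losses of the margin, as in \cite{LDBK}. The table lists the factors multiplying the scalar rate. The bounds of \cite{LDZK,WLLK} also use the largest value of $\kappa$, where ours use its quadratic mean on the sample.

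\begin{center}
\begin{tabular}{|l|c|c|c|}\hline
Constraint & \cite{LDBK} & \cite{LDZK,WLLK} & This paper\\\hline
strongly convex $f$ & up to $c$ & $\log^2(nc)$ & $\sqrt{\Gamma(c,n)}$, optimal\\\hline
$\ell_{2,p}$, fixed $1<p<2$ & $c^{1-1/p}$ & $\log^{3/2}(nc)$ & $1$\\\hline
$\ell_{2,1}$ & $\log c$ & $\log^{3/2}(nc)$ & $1$\\\hline
\end{tabular}
\end{center}

For uncoupled components, Foster and Rakhlin \cite{FR} prove a contraction inequality with factor $\sqrt c$ times a power of $\log n$. For maxima of $c$ linear functions of unit Euclidean norm, Attias and Kontorovich \cite[Theorem 6]{AK} report a bound of Zhivotovskiy of order $\log(n/c)\sqrt{c\log c/n}$.

\textbf{Related work on the techniques.}
The use of Gaussian comparison follows \cite{LDBK}, and the treatment of linear terms by duality follows \cite{KST}. Fixing the law of the maximizer goes back to Fernique; see \cite{vH}. Our partitions come from an energy-increment argument in the style of \cite{FK}, and are related to Eldan's entropy-efficient decompositions \cite{Eld}. Chaining with information-theoretic costs appears in \cite{AAV}. The shortlists are built by a variant of the weighted majority algorithm \cite{LW}. In the lower bound, the passage from a martingale inequality to a regularizer is Pisier's renorming argument \cite{Pis}, as adapted to online learning in \cite{SST}, and one step is the Johnson list-size argument from coding theory.

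\section{Conclusion}\label{sec:conclusion}

Under a general strongly convex constraint, the price of the maximum over $c$ classes is $\sqrt{\Gamma(c,n)}$ up to absolute constants. For the $\ell_p$-norm multi-class SVM with fixed $p<2$ the price is constant, so its data-dependent bound has the same order as in binary classification. We have not optimized the constants. It remains open to characterize the regularizers for which $\sqrt{\log c}$ suffices at every sample size.

\appendix
\section*{Supplementary Material}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\section{Proofs on the Structural Result}\label{app:A}

We use two known facts about Gaussian measures.

\begin{lemma}[\cite{Vit}; Theorem 1.2 in \cite{Cha}]\label{lem:SF}
Let $\mathfrak X,\mathfrak Y$ be centered Gaussian processes on a finite set $\Omega$, with $\E(\mathfrak X_w-\mathfrak X_{w'})^2\le\E(\mathfrak Y_w-\mathfrak Y_{w'})^2$ for all $w,w'$. Then $\E\max_w(\mathfrak X_w-\varphi(w))\le\E\max_w(\mathfrak Y_w-\varphi(w))$ for every $\varphi:\Omega\to\R$.
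\end{lemma}

For a probability measure $\mu$ on $\Omega$, let $\mathsf F_\mu(\mathfrak X)$ be the supremum of $\E\mathfrak X_{\bw}$ over all couplings of $\mathfrak X$ with a random index $\bw\sim\mu$. By Kantorovich duality, $\mathsf F_\mu(\mathfrak X)=\inf_\varphi[\E\max_w(\mathfrak X_w-\varphi(w))+\int\varphi\,d\mu]$. Hence, under the assumptions of Lemma \ref{lem:SF},
\begin{equation}\label{eq:fernique}
\mathsf F_\mu(\mathfrak X)\le\mathsf F_\mu(\mathfrak Y).
\end{equation}

\begin{lemma}[\cite{Tal}]\label{lem:T2}
Let the law of a random vector $G$ have relative entropy $D<\infty$ with respect to the standard Gaussian law. Then the increasing triangular map $T$ for which $T(G)$ is standard Gaussian satisfies $\E\|G-T(G)\|_2^2\le2D$.
\end{lemma}

The map is built from conditional distribution functions, so the lemma can also be applied conditionally.

In the rest of this section, $\Omega$ is a finite set of weight vectors and $\bw\sim\mu$, where $\mu$ has full support on $\Omega$. For a partition $\cP$ of $\Omega$, let $\Ent(\cP)$ be its Shannon entropy and let $\mm_{\cP}=\E[\bw\mid\cP]$. We call $\cP$ \emph{$\tau$-concentrated} if
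\begin{equation}\label{eq:conc}
\E\Big[\exp\Big(\frac{\ip{\bw-\mm_{\cP}}{v}^2}{16\tau^2}\Big)\Bigm|\cP\Big]\le2\qquad\text{whenever }\|v\|_*\le1.
\end{equation}
This implies $\E[\ip{\bw-\mm_{\cP}}{v}^2\mid\cP]\le16\tau^2\|v\|_*^2$.

\subsection{Concentrated Partitions of Small Entropy}

\begin{lemma}\label{lem:partition}
Let $f$ be $1$-strongly convex for $\|\cdot\|$ and finite on $\Omega$, and let $\tau>0$. Every partition $\cP$ has a $\tau$-concentrated refinement $\cP'$ with
\[
\tau^2\big(\Ent(\cP')-\Ent(\cP)\big)\le\E f(\mm_{\cP'})-\E f(\mm_{\cP}).
\]
\end{lemma}

\begin{proof}
Choose a refinement $\cP'$ that maximizes $\E f(\mm_{\cP'})-\tau^2\Ent(\cP')$. Comparison with $\cP$ gives the stated inequality.

Write $\mm_E$ for the mean of $\bw$ on a set $E$. Fix a cell $A\in\cP'$, a vector $v$ with $\|v\|_*\le1$, and $t>0$. Let $E=\{w\in A:\ip{w-\mm_A}{v}\ge t\}$ and $q=\mu(E\mid A)<1$. If $q>0$, split $A$ into $E$ and $A\setminus E$. Since $\mm_E-\mm_A=(1-q)(\mm_E-\mm_{A\setminus E})$, strong convexity shows that $\E f(\mm_{\cP'})$ grows by at least $\mu(A)qt^2/2$. The entropy grows by at most $\mu(A)q\log(e/q)$. Maximality therefore forces $q\le e^{1-t^2/(2\tau^2)}$. Applying this to $v$ and $-v$, the left side of \eqref{eq:conc} is at most $1+2e\int_1^\infty u^{-8}du<2$.
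\end{proof}

Put $\tau_s=2^{-s}$ and $M=\lceil\log_2n\rceil$. Consider successively finer partitions $\{\Omega\}=\cP_0,\cP_1,\dots,\cP_M$. Write $\Ent_s=\Ent(\cP_s)$ and $\mm_s=\mm_{\cP_s}$, and let $A_s=A_s(\bw)$ be the cell of $\cP_s$ containing $\bw$. We call the sequence \emph{admissible} if each $\cP_s$ is $\tau_s$-concentrated and $\sum_{s=1}^M\tau_s^2(\Ent_s-\Ent_{s-1})\le200$. Summing a geometric series, an admissible sequence satisfies
\begin{equation}\label{eq:entropy}
\sum_{s=0}^M\tau_s^2\Ent_s\le C.
\end{equation}

\subsection{Gaussian Comparison along Shortlists}

A \emph{shortlist} is a sequence of sets $\emptyset\ne Q_0\subseteq\dots\subseteq Q_M\subseteq[c]$, where $Q_s$ is a function of $A_s$. Its \emph{cost} for a random vector $X:\Omega\to\R^c$ is
\[
\E|Q_M|+\sum_{s=0}^M\tau_s^{-2}\,\E\Big(\max_{j\in[c]}X_j-\max_{j\in Q_s}X_j\Big)^2 .
\]

\begin{lemma}\label{lem:chain}
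Let $f$ be a $1$-strongly convex regularizer with $f\le1$ on $\Omega$, and let $(\cP_s)$ be admissible. Let $\kappa_i>0$ satisfy $\kappa_i\ge\max_j\|v_{ij}\|_*$. Suppose that for each $i$ the vector $(\ip{\bw}{v_{ij}}/\kappa_i)_j$ has a shortlist $(Q_{is})_s$ of cost at most $\Theta$. Then the process $\mathfrak X_w=\sum_ig_i\max_j\ip{w}{v_{ij}}$ satisfies $\mathsf F_\mu(\mathfrak X)\le C(\Theta\sum_i\kappa_i^2)^{1/2}$.
\end{lemma}

\begin{proof}
Let $D_{is}=Q_{is}\setminus Q_{i,s-1}$, with $Q_{i,-1}=\emptyset$. Put
\[
r_{is}(w)=\max_{j\in[c]}\ip w{v_{ij}}-\max_{j\in Q_{is}(w)}\ip w{v_{ij}}\ge0,\qquad r_s=(r_{is})_{i\le n},\qquad K_s=\E\sum_i\kappa_i^2|D_{is}|.
\]
By assumption,
\begin{equation}\label{eq:cost}
\sum_sK_s+\sum_s\tau_s^{-2}\E\|r_s\|_2^2\le\Sigma^2:=\Theta\sum_i\kappa_i^2.
\end{equation}
With independent standard Gaussian variables $g_{ijs},\gamma_{s,A},\gamma'_i$, define $\mathfrak Y=\mathfrak Y^1+\mathfrak Y^2+\mathfrak Y^3$ by
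\begin{gather*}
\mathfrak Y^1_w=\sum_{s=0}^M\sum_i\sum_{j\in D_{is}(w)}g_{ijs}\ip{w-\mm_s(w)}{v_{ij}},\\
\mathfrak Y^2_w=\sum_{s=0}^{M-1}\gamma_{s,A_{s+1}(w)}\|r_s(w)\|_2,\qquad
\mathfrak Y^3_w=\sum_i\gamma_i'r_{iM}(w).
\end{gather*}

\emph{Step 1: increments.} Fix $w,w'$ and let $t\le M$ be the last index at which they share a cell. Their shortlists and their means $\mm_s$ agree for $s\le t$. Hence
\[
\E(\mathfrak Y^1_w-\mathfrak Y^1_{w'})^2\ge\sum_i\sum_{j\in Q_{it}}\ip{w-w'}{v_{ij}}^2\ge\sum_i\Big(\max_{j\in Q_{it}}\ip w{v_{ij}}-\max_{j\in Q_{it}}\ip{w'}{v_{ij}}\Big)^2.
\]
If $t<M$, then $\|r_t(w)-r_t(w')\|_2^2\le\|r_t(w)\|_2^2+\|r_t(w')\|_2^2\le\E(\mathfrak Y^2_w-\mathfrak Y^2_{w'})^2$, because the entries of $r_t$ are non-negative and $A_{t+1}(w)\ne A_{t+1}(w')$. If $t=M$, the same squared distance equals $\E(\mathfrak Y^3_w-\mathfrak Y^3_{w'})^2$. Thus $\E(\mathfrak X_w-\mathfrak X_{w'})^2\le2\E(\mathfrak Y_w-\mathfrak Y_{w'})^2$. By \eqref{eq:fernique}, it suffices to prove $\E\mathfrak Y_{\bw}\le C\Sigma$ under an arbitrary coupling of $\bw$ with the Gaussian variables.

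\emph{Step 2: the residual terms.} By Cauchy--Schwarz, $\E\mathfrak Y^3_{\bw}\le(n\E\|r_M\|_2^2)^{1/2}\le\Sigma$. Jensen's inequality gives
\[
\tfrac14\E\gamma_{s,A_{s+1}}^2-\Ent_{s+1}\le\log\sum_{A\in\cP_{s+1}}\mu(A)\,\E e^{\gamma_{s,A}^2/4}=\log\sqrt2 .
\]
So $\E\mathfrak Y^2_{\bw}\le\sum_s(4\Ent_{s+1}+2)^{1/2}(\E\|r_s\|_2^2)^{1/2}\le C\Sigma$, by \eqref{eq:entropy}, \eqref{eq:cost} and Cauchy--Schwarz.

\emph{Step 3: the linear term.} Let $G_s=(g_{ijs})_{i,j}$, and let $\mathcal G_s$ be the $\sigma$-field generated by $A_s,G_0,\dots,G_{s-1}$. The vectors $G_s$ are independent. Therefore the conditional law of $G_s$ given $\mathcal G_s$ has expected relative entropy $I(G_s;A_s\mid G_0,\dots,G_{s-1})\le\Ent_s$ with respect to the standard Gaussian law, where $I$ denotes mutual information. Lemma \ref{lem:T2} yields a $\mathcal G_{s+1}$-measurable vector $G'_s=(g'_{ijs})$ that is standard Gaussian given $\mathcal G_s$ and satisfies $\E\|G_s-G_s'\|_2^2\le2\Ent_s$. (For $s=M$, take $\mathcal G_{M+1}$ to be the full $\sigma$-field.)

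By \eqref{eq:conc}, replacing every $g_{ijs}$ by $g'_{ijs}$ changes $\E\mathfrak Y^1_{\bw}$ by at most $\sum_s\sqrt{2\Ent_s}\cdot4\tau_s\sqrt{K_s}\le C\Sigma$. After this replacement the terms containing $\mm_s$ have mean zero. What remains is $\E\ip{\bw}{\xi}$, where $\xi=\sum_s\sum_i\sum_{j\in D_{is}}g'_{ijs}v_{ij}$ is a sum of martingale differences.

Let $F$ be the conjugate of the restriction of $f$ to $\conv\Omega$. Then $F(0)\le0$, and $F(u+v)\le F(u)+\ip{\nabla F(u)}v+\frac12\|v\|_*^2$ by the duality between strong convexity and smoothness \cite{KST}. Adding the terms of $\xi$ one at a time gives $\E F(\eta\xi)\le\frac{\eta^2}2\sum_sK_s$ for $\eta>0$. Fenchel's inequality now gives $\eta\,\E\ip{\bw}{\xi}\le1+\eta^2\Sigma^2/2$. With $\eta=\sqrt2/\Sigma$ we obtain $\E\ip{\bw}{\xi}\le\sqrt2\,\Sigma$.
\end{proof}

\subsection{Construction of the Shortlists}

Let $\cP_{M+1}$ be the partition into singletons.

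\begin{lemma}\label{lem:shortlist}
Let $X:\Omega\to\R^c$ and $X^t=\E[X\mid\cP_t]$. Suppose that $X^{t+1}-X^t=a^t+b^t$ for $0\le t\le M$, where $a^t$ is a function of $A_{t+1}$. Suppose also that there are numbers $\omega_t\in[0,1]$ such that
\[
\E[e^{Z_{tj}}\mid\cP_t]\le2\quad\text{for }Z_{tj}:=\frac{(a_j^t)^2}{16\omega_t^2\tau_t^2},
\qquad\text{and}\qquad\sum_t\tau_t^{-2}\E\|b^t\|_\infty^2\le2,
\]
with the convention $0/0=0$. Then for every integer $\nu\ge3$ there is a shortlist for $X$ of cost at most
\[
C\Big(\nu+\frac{\nu\log c}{\log\nu}+e^{-\nu}\sum_t\omega_t^2\Big).
\]
\end{lemma}

\begin{proof}
Let $J$ maximize $X_j$ and let $J_s$ maximize $X^s_j$, with ties broken by the smallest index. Put
\[
U_s(j)=|X_j-X_j^s|/\tau_s,\qquad\theta=\sqrt{128\nu},\qquad\Delta=128\Big(\log c+2e^{-\nu}\sum_t\omega_t^2\Big)+16.
\]

\emph{Step 1: large deviations.} We claim that
\begin{equation}\label{eq:excess}
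\sum_{s=0}^M\E\big(U_s(j_s)^2-\theta^2\big)_+\le\Delta
\end{equation}
if $j_s=J$ for all $s$, and also if each $j_s$ is a function of $A_s$.

Let $J'$ be any random label. Conditionally on $A_t$, apply the Donsker--Varadhan inequality to the joint law of $(J',A_{t+1})$ and the product of its marginals. Since $e^{(z-\nu)_+}\le1+e^{z-\nu}$, this gives
\[
\E(Z_{tJ'}-\nu)_+\le I(J';A_{t+1}\mid A_t)+2e^{-\nu}.
\]
Next, $X-X^s=\sum_{t\ge s}(a^t+b^t)$, and the weights $2^{s-t-1}$, $t\ge s$, sum to at most $1$. Cauchy--Schwarz therefore gives
\[
\big(U_s(j)^2-\theta^2\big)_+\le\sum_{t=s}^M2^{s-t-1}\Big(128\,\omega_t^2(Z_{tj}-\nu)_++8\tau_t^{-2}\|b^t\|_\infty^2\Big).
\]
For $J'=J$ the mutual informations sum to at most $\log c$, by the chain rule. If $J'$ is a function of $A_s$, they vanish for $t\ge s$. Summing over $s$ proves \eqref{eq:excess}.

Define $\mathcal L_s=\{j:X^s_j\ge X^s_{J_s}-4\theta\tau_s\}$, and let $N_0$ be the number of $s\le M$ with $J\notin\mathcal L_s$. For such $s$, the inequality $X_J\ge X_{J_s}$ implies $U_s(J)+U_s(J_s)>4\theta$, so one of these two terms exceeds $2\theta$. By \eqref{eq:excess},
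\begin{equation}\label{eq:N0}
\E N_0\le2\Delta/(3\theta^2).
\end{equation}

\emph{Step 2: a randomized shortlist.} Give each label the weight $1/c$. We divide the times $0,\dots,M$ into phases. When a phase starts, at a time $s_0$, draw $\nu$ independent labels with probabilities proportional to the weights and add them to the shortlist. The draws use auxiliary randomness independent of $\bw$. At a time $s\ge s_0$, call a label \emph{alive} if it lies in $\mathcal L_{s_0}\cap\dots\cap\mathcal L_s$.
\begin{itemize}
\item If one of the drawn labels is alive, let $j_s$ be the first such label.
\item Otherwise set $j_s=J_s$, add it to the shortlist, and divide the weight of every label that is not alive by $\nu+1$. The phase is then completed, and the next one starts at time $s+1$.
\end{itemize}
Let $Q_s$ be the list after time $s$. Then $j_s\in Q_s\cap\mathcal L_s$. For fixed auxiliary randomness, both $j_s$ and $Q_s$ are functions of $A_s$. If $N$ phases are completed, then $|Q_M|\le(\nu+1)(N+1)$, and the sequence $(Q_s)$ takes at most $2(N+1)$ values.

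To bound $N$, fix $\bw$, which fixes $J$, $N_0$ and all the sets $\mathcal L_s$. Within a phase, one further independent draw would stay alive strictly longer than all $\nu$ drawn labels with probability at most $1/(\nu+1)$, by exchangeability. So the fraction of the weight that is alive at completion, counted as $0$ if the phase is never completed, has conditional mean at most $1/(\nu+1)$. The total weight $W_l$ after $l$ completed phases therefore satisfies
\[
\E[W_l1_{N\ge l}\mid\bw]\le\Big(\frac2{\nu+1}\Big)^l\le(\nu+1)^{-l/2}.
\]
The weight of $J$ never falls below $c^{-1}(\nu+1)^{-N_0}$. Hence $\Pr(N\ge l\mid\bw)\le c\,(\nu+1)^{N_0-l/2}$. Summing over $l$ and using \eqref{eq:N0},
\begin{equation}\label{eq:N}
\E N\le2\E N_0+\frac{2\log c}{\log\nu}+2\le C\Big(\frac\Delta\nu+\frac{\log c}{\log\nu}+1\Big).
\end{equation}

\emph{Step 3: the cost.} Let $r_s=X_J-\max_{j\in Q_s}X_j$. It takes at most $2(N+1)$ values. For each value, the terms $r_s^2/\tau_s^2$ with $r_s\le8\theta\tau_s$ are part of a geometric series with sum at most $\frac43(8\theta)^2$. So these times contribute at most $C\nu(N+1)$ in total.

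For the other times, $j_s\in Q_s\cap\mathcal L_s$ gives $r_s/\tau_s\le2U+4\theta$, where $U=\max\{U_s(J),U_s(j_s)\}$. If $r_s>8\theta\tau_s$, then $U>2\theta$, and so $r_s^2/\tau_s^2\le16U^2\le\frac{64}3(U^2-\theta^2)$. By \eqref{eq:excess}, these times contribute at most $C\Delta$ in expectation.

The cost, averaged over the auxiliary randomness, is thus at most $C\nu(\E N+1)+C\Delta$. By \eqref{eq:N} this is at most the claimed bound. Some value of the auxiliary randomness does at least as well as the average.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:main}}]
Replacing $f$ by $f/\Lambda$ and the norm by $\sqrt{\beta/\Lambda}\,\|\cdot\|$, we may assume $\Lambda=\beta=1$. We may also assume $0<\kappa_i:=\max_j\|v_{ij}\|_*<\infty$ for all $i$. It suffices to bound the expected maximum of $\mathfrak X$ over a finite subset of $\{f\le1\}$. Let $\mu$ be the law of a maximizer and $\Omega$ its support. The expected maximum then equals $\mathsf F_\mu(\mathfrak X)$.

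Strong convexity at midpoints shows that $\Omega$ has diameter at most $\sqrt8$. As $e^{8/16}<2$, the partition $\cP_0=\{\Omega\}$ is $1$-concentrated. Apply Lemma \ref{lem:partition} successively with $\tau_1,\dots,\tau_M$. The entropy inequalities telescope to a sum of at most $1$, so the resulting sequence is admissible.

Let $\nu$ be as in \eqref{eq:Gamma}. If $\nu=c$, the shortlist $Q_s=[c]$ has cost $c=\Gamma(c,n)$. Otherwise $3\le\nu<c$. Apply Lemma \ref{lem:shortlist} to $X=(\ip{\bw}{v_{ij}}/\kappa_i)_j$ with $b^t=0$ and $\omega_t=1$. Its assumption follows from \eqref{eq:conc} and the conditional Jensen inequality. Since $\nu\le\Gamma(c,n)$ and $e^{-\nu}(M+1)\le(M+1)/(1+\log n/\log c)\le C\log c$, the cost is at most $C\Gamma(c,n)$. Lemma \ref{lem:chain} completes the proof.
\end{proof}

\section{Proofs on the Generalization Bounds}\label{app:B}

The standard Rademacher bound and the scalar contraction lemma \cite[Theorem 3.1 and Lemma 4.2]{MRT}, together with $\mathfrak R_S\le\sqrt{\pi/2}\,\mathfrak G_S$, show that with probability at least $1-\delta$ every $h\in H$ satisfies
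\begin{equation}\label{eq:standard}
R(h)\le\E\,\ell(\rho_h)\le\frac1n\sum_i\ell(\rho_h(x_i,y_i))+\sqrt{2\pi}\,L\,\mathfrak G_S(\widetilde H)+3B_\ell\sqrt{\frac{\log\frac2\delta}{2n}}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:upper}}

We have
\begin{equation}\label{eq:margin}
-\rho_{h^{\bw}}(x_i,y_i)=\max_{j\ne y_i}\ip{\bw}{(e_j-e_{y_i})\otimes\phi(x_i)}.
\end{equation}
The $c-1$ vectors on the right have dual norm at most $2\kappa(x_i)$. List one of them twice, apply Lemma \ref{lem:main}, and use the symmetry of the $g_i$. Inserting the result in \eqref{eq:standard} proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:lp}}

\begin{lemma}\label{lem:hilbert}
Let $d\ge2$, and let each $U_i$ be a non-empty set of at most $d^2$ vectors in the Euclidean unit ball of $\R^d$. Then
\[
\E\sup_{\bw\in\cH^d,\ \|\bw\|_{2,2}\le1}\ \sum_ig_i\max_{u\in U_i}\ip{\bw}{u\otimes\phi(x_i)}\le C\Big(\log d\sum_ik(x_i,x_i)\Big)^{1/2}.
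\]
\end{lemma}

\begin{proof}
Reduce to $\bw\sim\mu$ on a finite set as before, and work in the span of the components of its elements. Let $(\xi_l)$ be an orthonormal eigenbasis of $\E\sum_j\bw_j\bw_j^{\top}$, with eigenvalues $\alpha_l^2$, so that $\sum_l\alpha_l^2\le1$. The vectors $\bw^l=(\ip{\bw_j}{\xi_l})_j\in\R^d$ satisfy $\E\ip{\bw^l}{\bw^{l'}}=\alpha_l^21_{l=l'}$. Define
\[
\lambda_{ls}=\max\Big\{1,\frac{\alpha_l}{\sqrt d\,\tau_s}\Big\},\qquad\|\bw\|_{(s)}^2=\sum_l\lambda_{ls}^2\|\bw^l\|_2^2 .
\]
The trivial partition is $1$-concentrated for $\|\cdot\|_{(0)}=\|\cdot\|_{2,2}$. Obtain $\cP_s$ from $\cP_{s-1}$ by Lemma \ref{lem:partition}, using $\tau_s$, the norm $\|\cdot\|_{(s)}$ and the function $\frac12\|\cdot\|_{(s)}^2$. Then
\[
\sum_s\tau_s^2(\Ent_s-\Ent_{s-1})\le\sum_{s,l}\tfrac12\lambda_{ls}^2\,\E\|\mm_s^l-\mm_{s-1}^l\|_2^2 .
\]
The terms with $\lambda_{ls}=1$ sum to at most $1/2$, by orthogonality of martingale differences. For the others, concentration of $\cP_{s-1}$ gives $\E\|\mm_s^l-\mm_{s-1}^l\|_2^2\le16d\tau_{s-1}^2/\lambda_{l,s-1}^2$. Since $\lambda_{ls}\le2\lambda_{l,s-1}$, each such term is at most $128d\tau_s^2$. It occurs only when $d\tau_s^2<\alpha_l^2$, so these terms sum to at most $171\sum_l\alpha_l^2$. As $\|\cdot\|_{(s)}\ge\|\cdot\|_{2,2}$, the sequence $(\cP_s)$ is admissible for $\|\cdot\|_{2,2}$.

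Fix $i$ with $\kappa_i:=\sqrt{k(x_i,x_i)}>0$. Put $z_l=\ip{\phi(x_i)}{\xi_l}/\kappa_i$ and $X_u=\sum_lz_l\ip u{\bw^l}$ for $u\in U_i$. Let $a^t$ be the part of $X^{t+1}-X^t$ coming from the indices with $\alpha_l>\tau_t$, and let $b^t$ be the rest. Concentration for $\|\cdot\|_{(t)}$ gives the exponential condition of Lemma \ref{lem:shortlist} with
\[
\omega_t^2=\sum_{l:\alpha_l>\tau_t}z_l^2/\lambda_{lt}^2\le1.
\]
For each $l$, at most $1+\log_2\sqrt d$ indices $t$ satisfy $\tau_t<\alpha_l\le\sqrt d\,\tau_t$, and afterwards $\lambda_{lt}$ doubles at each step. Hence $\sum_t\omega_t^2\le C\log d$. Moreover,
\[
\sum_t\tau_t^{-2}\E\|b^t\|_\infty^2\le\sum_t\tau_t^{-2}\E\Big\|\sum_{l:\alpha_l\le\tau_t}z_l\bw^l\Big\|_2^2=\sum_lz_l^2\sum_{t:\tau_t\ge\alpha_l}\frac{\alpha_l^2}{\tau_t^2}\le\frac43 .
\]
Lemma \ref{lem:shortlist} with $\nu=3$ gives a shortlist of cost at most $C\log d$. Now apply Lemma \ref{lem:chain} with $f=\frac12\|\cdot\|_{2,2}^2$.
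\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lp}}]
By \eqref{eq:standard} and homogeneity, it suffices to bound $\mathfrak G_S(\widetilde H_{p,1})$. Put $\varkappa=\frac1n(\sum_ik(x_i,x_i))^{1/2}$. Since $\|\bw\|_{2,2}\le\|\bw\|_{2,p}$, Eq.~\eqref{eq:margin} and Lemma \ref{lem:hilbert} give the bound $C\varkappa\sqrt{\log c}$.

Now let $p<2$ and $N=\lceil e^{2p/(2-p)}\rceil$, so that $\log N\le5/(2-p)$. Given $\bw$, rank the classes by decreasing $\|\bw_j\|_2$. Group $0$ consists of the first $N$ ranks, and group $m\ge1$ of the ranks in $(N^m,N^{m+1}]$. Each class in group $m$ has norm at most $N^{-m/p}$. The squared $\ell_{2,2}$-norm of the group is therefore at most $N^{-m(2-p)/p}\le e^{-2m}$.

Let $t_m(x)\ge t'_m(x)$ be the two largest scores in group $m$. We omit empty groups, and we omit $t_m'$ if the group has one member. Apply Lemma \ref{lem:hilbert} with the vectors $e_j$, and then with the vectors $(e_j+e_{j'})/\sqrt2$, $j\ne j'$. As $\bw$ varies, the functions $t_m$ and the functions $t_m+t_m'$ form classes of Gaussian complexity at most $C\varkappa e^{-m}\sqrt{(m+1)\log N}$. By subtraction, so do the functions $t'_m$.

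The two largest scores overall, $t\ge t'$, are the two largest entries of $(t_m,t'_m)_m$. Checking the cases $h_y=t$ and $h_y\le t'$ gives $\rho_h=h_y-t+(h_y-t')_+$. So $\rho_h$ is a fixed function of $(h_y,(t_m,t_m')_m)$ that is $4$-Lipschitz for the supremum norm, and hence for the Euclidean norm. By Lemma \ref{lem:SF}, $\mathfrak G_S(\widetilde H_{p,1})$ is at most $4$ times the sum of the Gaussian complexities of these coordinates. The coordinate $h_y$ contributes at most $\frac1n\E\|\sum_ig_ie_{y_i}\otimes\phi(x_i)\|_{2,2}\le\varkappa$. The total is at most
\[
4\varkappa+C\varkappa\sqrt{\log N}\sum_{m\ge0}e^{-m}\sqrt{m+1}\le\frac{C\varkappa}{\sqrt{2-p}}.\qedhere
\]
\end{proof}

\section{Proofs on the Lower Bound}\label{app:C}

We first reduce the construction of a regularizer to a martingale inequality. We then give a class with $d$ labels for which the maximum costs a factor $\sqrt d$, and finally combine copies of this class.

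\subsection{From Martingale Inequalities to Regularizers}

Let $Z$ be a finite set and let $H\subset\R^Z$ be finite. A \emph{query process} is a finite sequence $(z_t,a_t)\in Z\times\R$, where $(z_t,a_t)$ is a function of the signs $\sigma_1,\dots,\sigma_{t-1}$. Query $t$ has \emph{mass} $a_t^2$, and $T=\sum_ta_t^2$ is the total mass. We say that $H$ has \emph{budget} $V$ if every query process satisfies
\[
\E\max_{h\in H}\sum_t\sigma_ta_th(z_t)\le V+\tfrac12\E T .
\]
By rescaling the $a_t$, a bound of the form $\alpha+\alpha'\E T$ for all query processes gives budget $2\alpha\alpha'$.

\begin{lemma}[cf.\ \cite{Pis,SST}]\label{lem:renorm}
Suppose that $H$ has budget $V$.
\begin{enumerate}
\item[(i)] There is a $1$-strongly convex regularizer $f$ for $\|\cdot\|_\infty$ on $\R^Z$ with $f\le V$ on $H$.
\item[(ii)] For $\eta>0$ and any sequence of queries and signs, there are $\hat h_s\in\conv H$, each determined by the earlier queries and signs, such that for all $t$
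\begin{equation}\label{eq:path}
\max_{h\in H}\sum_{s\le t}\sigma_sa_sh(z_s)\le\frac V\eta+\frac\eta2\sum_{s\le t}a_s^2+\sum_{s\le t}\sigma_sa_s\hat h_s(z_s).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
For $u\in\R^Z$, let $F(u)$ be the supremum of $\E[\max_h\ip h{u+\sum_t\sigma_ta_te_{z_t}}-T/2]$ over all query processes. Then $F$ is convex and $\max_h\ip hu\le F(u)\le\max_h\ip hu+V$. Starting a process with the query $(z,a)$ shows that $F(u+ae_z)+F(u-ae_z)\le2F(u)+a^2$. Every mollification of $F$ thus has a positive semidefinite Hessian with diagonal entries at most $1$. All its entries are then at most $1$ in absolute value. Passing to the limit, $F$ is $1$-smooth for $\|\cdot\|_1$, so $F^*$ is $1$-strongly convex for $\|\cdot\|_\infty$ \cite{KST}.

The two bounds on $F$ show that $F^*$ has domain $\conv H$ and takes values in $[-V,0]$ there. This proves (i) with $f=F^*-\min F^*$. For (ii), take $\hat h_s=\nabla F(\eta\sum_{s'<s}\sigma_{s'}a_{s'}e_{z_{s'}})\in\conv H$, and sum the smoothness inequalities starting from $F(0)\le V$.
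\end{proof}

If a finite-valued regularizer is preferred, the conjugate of $F+\frac12\|\cdot\|_2^2$ can be used in place of $F^*$, with $\beta=1/2$.

Inequality \eqref{eq:path} holds for every sequence, so it can be applied to subsequences of a query process. It follows that budgets add when classes on disjoint domains are combined freely. It also follows that the budget is unchanged if we repeat points or add points at which all functions vanish. Multiplying a class by $\alpha>0$ multiplies its budget by $\alpha^2$.

When $Z=\X\times\Y$, put $\bar h(x)=\max_jh(x,j)$ and define the \emph{width}
\[
\W(H)=|\X|^{-1/2}\,\E\max_{h\in H}\sum_{x\in\X}g_x\bar h(x).
\]
Repeating every input equally often preserves the width. Let $H^{[N]}$ be the class of functions $((u,x),j)\mapsto N^{-1/2}h_u(x,j)$ with $h_1,\dots,h_N\in H$. It has the same budget and width as $H$. We call $H$ \emph{normalized} if its values lie in $[0,2]$ and $\log|H|\le|\X|$.

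\subsection{A Class with $d$ Labels and Factor $\sqrt d$}

\begin{lemma}\label{lem:tree}
Let $d\ge3$, $D=2^d$ and $b=dD$. There is a normalized class on $[b]^D\times[d]$ with budget $CdD$ and width at least $d\sqrt D/C$.
\end{lemma}

\begin{proof}
View $\X=[b]^D$ as the leaves of the $b$-ary tree of depth $D$. Let $|u|$ be the depth of a node $u$, and let $x^s$ be the ancestor of $x$ at depth $s$. A \emph{selection} $\pi$ assigns to each internal node one of its children. Put
\[
h_\pi(x)=\sum_{s=0}^{D-1}b^{-s/2}\,1[x^{s+1}=\pi(x^s)]\in[0,2].
\]
Our class consists of the functions $h(x,j)=h_{\pi_j}(x)$ for arbitrary selections $\pi_1,\dots,\pi_d$. The logarithm of its size is at most $2db^{D-1}\log b\le b^D$.

\emph{Step 1: the budget.} Since budgets add over the $d$ labels, it suffices to show that for every query process on $\X$,
\begin{equation}\label{eq:tree}
\E\max_\pi\sum_t\sigma_ta_th_\pi(x_t)=\sum_{u\text{ internal}}b^{-|u|/2}\,\E\max_{u'\text{ child of }u}\ \sum_{t:\,x_t\text{ below }u'}\sigma_ta_t\le C(D+\E T).
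\end{equation}
Let $T_v(t)$ be the mass of the queries below the node $v$, up to and including time $t$. The \emph{level} $\lambda_u(t)$ is the least integer $l\ge0$ such that $b^{|v|}T_v(t)\le2^lD$ for $v=u$ and for all ancestors $v$ of $u$. It is determined by $\sigma_1,\dots,\sigma_{t-1}$. It is non-decreasing in time and along every path from the root.

Let $p_{ul}$ be the probability that the final level of $u$ is at least $l$, and put $P_l=\sum_{u\text{ internal}}b^{-|u|}p_{ul}$. Then $P_0=D$. For $l\ge1$, consider the nodes $v$ that satisfy $b^{|v|}T_v>2^{l-1}D$ at the final time and have no proper ancestor with this property. Their subtrees are disjoint. So at each depth, the fraction of nodes of final level at least $l$ is at most $\sum_vb^{-|v|}\le T/(2^{l-1}D)$. Consequently
\[
P_l\le2^{1-l}(D+\E T)\qquad\text{for all }l\ge0.
\]

Split the queries below each child $u'$ of $u$ according to $l=\lambda_u(t)$. Call such a query \emph{flat} if $\lambda_{u'}(t)=l$, and \emph{rising} if $\lambda_{u'}(t)>l$. We bound the maximum in \eqref{eq:tree} by the sum of the maxima of these parts.

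The flat queries of level $l$ below $u'$ have total mass at most $2^lDb^{-|u|-1}$. None occurs before the predictable time at which $\lambda_u$ first becomes at least $l$. Condition on the past at that time and use the sub-Gaussian maximal inequality for the $b$ martingales. Their expected maximum is at most $p_{ul}(2^{l+1}Db^{-|u|-1}\log b)^{1/2}$. Since $D\log b\le2b$, the flat queries contribute at most $\sum_l2^{1+l/2}P_l\le C(D+\E T)$ to \eqref{eq:tree}.

Let $T_{ul}$ be the mass of the queries that rise from level $l$ at $u$. Bounding the maximum over children by the Euclidean norm, their expected maximum is at most $(p_{ul}\E T_{ul})^{1/2}$. A query rises from a given level at no more than one node, so $\sum_uT_{ul}\le T$. By Cauchy--Schwarz, the rising queries contribute at most $\sum_l(P_l\E T)^{1/2}\le C(D+\E T)$. This proves \eqref{eq:tree}.

\emph{Step 2: the width.} Let $\bar g_u$ be the average of $g_x$ over the leaves below $u$. Divide the children of each internal node into $d$ groups of size $D$. Let $\pi_j(u)$ be the child $u'$ in group $j$ with the largest $\bar g_{u'}$, and let $h$ be the resulting random function. The vectors $(\bar g_{u'}-\bar g_u)_{u'}$ of different nodes $u$ are independent of each other and of the overall average. The selections at $u$ depend only on the vector of $u$.

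Fix a leaf $x$. Put $\zeta_s=\bar g_{x^{s+1}}-\bar g_{x^s}$, and let $\chi_s$ indicate that $x^{s+1}$ is selected. The pairs $(\zeta_s,\chi_s)$ are independent, with $\E\zeta_s=0$ and $\E\chi_s=1/D$. By symmetry within a group,
\[
\E\zeta_s\chi_s=\frac{\gamma_D}D\sqrt{\frac{b^{s+1}}{|\X|}},
\]
where $\gamma_D\ge\sqrt d/C$ is the expected maximum of $D$ independent standard Gaussian variables. The value $\bar h(x)$ is a fixed non-decreasing function of $\chi_0,\dots,\chi_{D-1}$. Switching on $\chi_s$ raises it by $b^{-s/2}$ if all other indicators vanish, which has probability $(1-1/D)^{D-1}\ge1/e$. Therefore
\[
\E g_x\bar h(x)=\sum_s\E\zeta_s\bar h(x)\ge\frac1e\sum_sb^{-s/2}\E\zeta_s\chi_s=\frac{\gamma_D}e\sqrt{\frac b{|\X|}}.
\]
Summing over $x$ shows that the width is at least $\gamma_D\sqrt b/e\ge d\sqrt D/C$.
\end{proof}

\subsection{Doubling the Width and the Budget}

Simply adding two classes doubles the width but may quadruple the budget. The next construction only about doubles the budget. The second summand is visible only through labels that carry a key determined by the first, and a query process that often finds the right key has nearly identified the first summand.

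\begin{lemma}\label{lem:double}
Let $H$ be a normalized class on $\X\times\Y$ with budget $V\ge1$, and let $m\ge2$ be an integer. There is a normalized class $H'$ with $8m^{11}|\X|^2$ inputs and $16m^6|\Y|^2$ labels that has width $2\W(H)$ and budget $2(1+C/m)V$.
\end{lemma}

\begin{proof}
\emph{Step 1: construction.} Put $N=m^5$ and $\varepsilon=1/(2m^6)$. Let $\Phi$ be the class $H^{[N]}$ with every input repeated $4m^6$ times. Its input set $\mathcal U$ has size $B=4m^{11}|\X|$. The class $\Phi$ has budget $V$, width $\W(H)$ and values in $[0,2/\sqrt N]$, and $\log|\Phi|\le\varepsilon B/2$.

Two independent uniform words in $[16m^6]^{\mathcal U}$ agree in at least $\varepsilon B$ places with probability at most $(e/8)^{\varepsilon B}\le e^{-\varepsilon B}$. By a union bound, there are words $(\key_u(\varphi))_{u\in\mathcal U}$, one for each $\varphi\in\Phi$, any two of which agree in fewer than $\varepsilon B$ places. Let $H'$ consist of the functions
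\[
h'\big((u,x),(i,q,j)\big)=\varphi(u,i)+B^{-1/2}\,1[q=\key_u(\varphi)]\,h_u(x,j),\qquad\varphi\in\Phi,\quad(h_u)_u\in H^{\mathcal U},
\]
on the inputs $\mathcal U\times\X$ and the labels $\Y\times[16m^6]\times\Y$. The values lie in $[0,2]$. Since $h_u\ge0$, we have $\bar h'(u,x)=\bar\varphi(u)+B^{-1/2}\bar h_u(x)$. Hence $\W(H')=\W(\Phi)+\W(H^{[B]})=2\W(H)$. Also $\log|H'|\le2B|\X|$, so repeating each input twice makes $H'$ normalized. It remains to bound the budget.

\emph{Step 2: few keys are hit often.} Fix a query process, and let $u_t,i_t,q_t$ be the corresponding coordinates of query $t$. Call the query \emph{light} if the mass of the queries with first coordinate $u_t$, up to and including time $t$, is at most $m^2V/B$. Otherwise call it \emph{heavy}. The total light mass is at most $m^2V$. Query $t$ \emph{matches} $\varphi$ if $q_t=\key_{u_t}(\varphi)$. Let $t_\varphi$ be the first time at which the light mass matching $\varphi$, including the current query, exceeds $V/m$. Put $t_\varphi=\infty$ if there is no such time. These times are predictable.

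Fewer than $2m^3$ functions $\varphi$ have $t_\varphi<\infty$. Indeed, the light mass matching two given functions is at most $\varepsilon m^2V$. If there were $2m^3$ such functions, Bonferroni's inequality would make the total light mass larger than $2m^3\cdot V/m-\binom{2m^3}2\varepsilon m^2V\ge m^2V$.

\emph{Step 3: the first summand.} Let $T_\varphi$ be the mass of all queries before $t_\varphi$. Apply \eqref{eq:path} to $\Phi$ with $\eta=1$. The sum $\sum_{t<t_\varphi}\sigma_ta_t\varphi(u_t,i_t)$ is at most $V+T_\varphi/2$ plus the running maximum of one martingale, which does not depend on $\varphi$. Next, number the functions with $t_\varphi<\infty$ in order of these times, breaking ties in a fixed way. The sum over $t\ge t_\varphi$ is then either zero or the final value of one of $2m^3$ martingales. All these martingales have increments at most $2|a_t|/\sqrt N$ in absolute value. Thus, simultaneously for all $\varphi$,
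\begin{equation}\label{eq:top}
\sum_t\sigma_ta_t\varphi(u_t,i_t)\le V+\tfrac12T_\varphi+\Xi,
\end{equation}
where Doob's inequality and Cauchy--Schwarz give $\E\Xi\le(4+2\sqrt{2m^3})\sqrt{\E T/N}\le C\sqrt{\E T}/m$.

\emph{Step 4: the second summand.} The class $B^{-1/2}H$ has budget $V/B$. For each pair $(u,q)$, apply \eqref{eq:path} to this class with $\eta=1$ on the light queries with $(u_t,q_t)=(u,q)$. Apply it with $\eta=1/m$ on the heavy ones, if there are any. At most $TB/(m^2V)$ values of $u$ receive a heavy query. The light mass matching $\varphi$ is at most $V/m+T-T_\varphi$. Summing over the pairs $(u,\key_u(\varphi))$, the second summand of $h'$ contributes at most
\begin{equation}\label{eq:bottom}
V+\tfrac12\Big(\frac Vm+T-T_\varphi\Big)+\frac Tm+\frac T{2m}+\Xi_\varphi .
\end{equation}
Here $\Xi_\varphi$ is the final value of a martingale that does not depend on $(h_u)$, whose increments are $\sigma_t$ times predictable factors of size at most $2|a_t|/\sqrt B$. Hence $\E\exp(\lambda\Xi_\varphi-2\lambda^2T/B)\le1$. With $\lambda=B/m$, Jensen's inequality gives
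\[
\E\max_\varphi\Xi_\varphi\le\frac{m\log|\Phi|}B+\frac{2\E T}m\le\frac{1+2\E T}m .
\]

When we add \eqref{eq:top} and \eqref{eq:bottom}, the terms $T_\varphi$ cancel. Since $V\ge1$, the expected maximum over $H'$ is at most $(1+C/m)(2V+\frac12\E T)$. Rescaling gives the claimed budget.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\emph{Step 1: reduction.} Let $H$ be a finite class with values in $[0,2]$, fewer than $c$ labels and budget $V\ge1$. Extend it by zero to the label set $[c]$, with $c$ among the new labels. Take $\phi(x)=e_x\in\R^{\X}$, identify weight vectors with elements of $\R^{\X\times[c]}$, and use the supremum norm. Then $\kappa\equiv1$. Lemma \ref{lem:renorm}(i) gives a regularizer $f$ with $H\subseteq H_{f,\Lambda}$ for $\Lambda=V$. Under $P$, let $x$ be uniform and $y=c$. For $h\in H$ we then have $\rho_h(x,y)=-\bar h(x)$, and the hinge loss is $1+\bar h(x)$.

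Put $\bar H=\{\bar h:h\in H\}$. It suffices to find $H$ with
\begin{equation}\label{eq:goal}
\E_S\,\mathfrak R_S(\bar H)\ge\frac1C\sqrt{V\,\Gamma(c,n)/n}.
\end{equation}
This gives the first claim at once. For the second, the desymmetrization inequality bounds the expected uniform deviation from below by
\[
\frac12\E\sup_{h\in H}\Big|\frac1n\sum_i\sigma_i\big(\bar h(x_i)-\E\bar h\big)\Big|\ge\frac12\E_S\,\mathfrak R_S(\bar H)-\frac1{\sqrt n}.
\]

\emph{Step 2: large $\nu$.} Let $d\ge3$ and let $K$ be a power of two. Start from the class of Lemma \ref{lem:tree} and apply Lemma \ref{lem:double} $\log_2K$ times, with $m=2,4,8,\dots$. The product $\prod_i(1+C2^{-i})$ and the series $\sum_ii2^{-i}$ converge. We therefore obtain a class $H$ with budget $V=CKd2^d$ and
\[
\W(H)\ge\frac{Kd\,2^{d/2}}C\ge\frac{\sqrt{VKd}}{C'},\qquad
\log|\Y|\le K(\log d+C),\qquad\log|\X|\le K(2d\,2^d+C),
\]
where $C'$ is another absolute constant.

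Suppose that $n\ge C_1|\X|^2$ for a large absolute constant $C_1$. By Chebyshev's inequality and a union bound, with probability at least $1/2$ every input occurs at least $r=\lceil n/(2|\X|)\rceil$ times in $S$. Discarding the other occurrences cannot increase $n\mathfrak R_S$, by Jensen's inequality. By the mean central limit theorem \cite{Ess}, a sum of $r$ signs can be coupled with an $N(0,r)$ variable at expected distance at most $C$. On this event,
\[
n\,\mathfrak R_S(\bar H)\ge\sqrt{r|\X|}\,\W(H)-C|\X|\ge\tfrac12\sqrt n\,\W(H),
\]
because $\W(H)\ge1/C$ and $C_1$ is large. As $\mathfrak R_S\ge0$ always, we get $\E_S\,\mathfrak R_S(\bar H)\ge\sqrt{VKd/n}/C$.

It remains to choose $d$ and $K$. There is an absolute constant $C_2\ge2$ such that, for all $d$ and $K$,
\[
\log(|\Y|+1)\le C_2K\log d,\qquad\log(C_1|\X|^2)\le Ke^{C_2d}.
\]
Assume $\nu\ge3C_2+4$. Take $d=\lfloor(\nu-4)/C_2\rfloor$, and let $K$ be the largest power of two not exceeding $\max\{1,\log c/(C_2\log d)\}$. If $K=1$, then $|\Y|=d<\nu\le c$. If $K>1$, then $|\Y|<c$ by the first inequality above. Also $K\le\log c$, and \eqref{eq:Gamma} gives $\log n/\log c\ge e^{\nu-3}-1\ge e^{C_2d}$. Hence $n\ge C_1|\X|^2$. Finally, $Kd\ge d\log c/(2C_2\log d)\ge\Gamma(c,n)/C$, which proves \eqref{eq:goal}.

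\emph{Step 3: bounded $\nu$.} If $\nu<3C_2+4$, then $\Gamma(c,n)\le C\log c$. Let $\X=[d]$ with $d=\min\{n,\lfloor\log_2c\rfloor\}\ge(\log c)/C$. Use the $2^d-1<c$ non-empty subsets of $[d]$ as labels. For each $A\subseteq[d]$ let $h^A(x,j)=1[j=A,\ x\in A]$. These functions have disjoint supports, so every query process has expected maximum at most $\sqrt{\E T}$. The class therefore has budget $V=1$, and $\bar H=\{0,1\}^{\X}$. Let $n_x$ be the number of occurrences of $x$ in $S$. Khintchine's inequality gives $n\,\mathfrak R_S(\bar H)\ge\sum_x\sqrt{n_x/8}$. Since $n\ge d$, we have $\E\sqrt{n_x}\ge(\E n_x)^{3/2}(\E n_x^2)^{-1/2}\ge\sqrt{n/(2d)}$. Thus $\E_S\,\mathfrak R_S(\bar H)\ge\frac14\sqrt{d/n}$, which proves \eqref{eq:goal} in this case too. \qed

\end{document}
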